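# THE SIZE OF CONFLICTS IN CORRELATION MATRIX PROBLEMS WITH PRESCRIBED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## Summary

Suppose that values or bounds are prescribed for $m$ off-diagonal pairs of an $n\times n$ correlation matrix and that they cannot all be met. As its penalty parameter grows, the penalty method of Chen [8] finds the least total violation, which we write as $\varepsilon m$. It leaves open how to locate the constraints responsible.

We determine how small a *conflict*, that is, an infeasible subset of the constraints, can be guaranteed. Let $\theta=2m/n^2$. There is always a conflict with at most

$$
\frac{4+O(\sqrt\varepsilon)}{\theta\varepsilon^2}\ \text{ variables}\qquad\text{and}\qquad \frac{8+O(\sqrt\varepsilon)}{\theta\varepsilon^4}\ \text{ constraints},
$$

and uniform sampling of the variables finds one. We construct sparse examples showing that neither 4 nor 8 can be lowered. A second construction shows that both orders of magnitude are optimal at every density, provided that $\varepsilon$ is small and $n\theta\varepsilon^2\ge1$.

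The upper bounds come from an inequality, with an optimal constant, for the maximum of a linear function over the correlation matrices on a random set of variables. We prove it by modifying a dual solution so that the inverse of its slack matrix is a martingale.

# Chapter 1. Introduction

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, and let $\mathcal C_n$ be the set of positive semidefinite matrices in $\mathcal S^n$ with unit diagonal. In the calibration of correlation matrices one often imposes the system

$$
X\in\mathcal C_n,\qquad X_{ij}\in I_{ij},\quad (i,j)\in\mathcal B, \tag{1.1}
$$

where $\mathcal B$ is a set of $m\ge1$ pairs $i<j$ and each $I_{ij}\subseteq[-1,1]$ is a nonempty closed interval. This covers fixed entries, lower bounds and upper bounds. Each pair in $\mathcal B$ counts as one constraint, and the indices $1,\dots,n$ are called variables.

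Because (1.1) may have no solution, Chen [8] studied the penalized problem

$$
\min_{X\in\mathcal C_n}\ \frac12\|H\circ(X-G)\|_F^2+\rho V(X),\qquad V(X):=\sum_{(i,j)\in\mathcal B}\operatorname{dist}(X_{ij},I_{ij}), \tag{1.2}
$$

where $G,H\in\mathcal S^n$ are given and $\circ$ is the entrywise product. Define

$$
\nu:=\min_{X\in\mathcal C_n}V(X),\qquad \varepsilon:=\frac{\nu}{m},\qquad d:=\frac{2m}{n},\qquad \theta:=\frac dn .
$$

We call $\varepsilon$ the *average violation* and $\theta$ the *density*. The identity matrix shows that $\varepsilon\le1$. If $X_\rho$ solves (1.2), comparison with a minimizer of $V$ gives $\nu\le V(X_\rho)\le\nu+O(1/\rho)$. Thus the penalty method measures how infeasible (1.1) is.

The concluding chapter of [8] asks how to identify the constraints that are difficult to meet. A verifiable answer is a *conflict*: a subset of the constraints that no correlation matrix satisfies. At least one constraint in every conflict has to be revised, so small conflicts are the useful ones. We ask how small a conflict any method can promise, given $\varepsilon$ and $\theta$.

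For fixed entries on a chordal pattern, it suffices to check the cliques [11]. A cycle, however, can be a minimal conflict of any length [4]. Blekherman, Dey, Molinaro and Sun [7] studied how far from positive semidefinite a fully specified matrix can be when its small principal submatrices are positive semidefinite.

Random submatrices have been studied in property testing. Feige, Langberg and Schechtman [10] used them for vector colorings. Barak, Hardt, Holenstein and Steurer [3] showed that, on nearly regular patterns, $\operatorname{poly}(1/\varepsilon)/\theta$ variables estimate the normalized value of a basic semidefinite program to within $\varepsilon$.

The closest work is that of Nenadov and Verlinde [15], who improved a result of Bakshi, Chepurko and Jayaram [1] using ideas of Bender and Krauthgamer [6]. They consider a fully specified symmetric matrix with entries in $[-1,1]$, at Frobenius distance $D$ from the positive semidefinite matrices of that kind. If each variable is kept independently with probability $p$, the resulting submatrix is positive semidefinite with probability at most $42\sqrt{n/p}/D$.

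Our main tool concerns the function $\sigma(A):=\max_{X\in\mathcal C_n}\langle A,X\rangle$. Let $A$ have zero diagonal and columns $a_1,\dots,a_n$, and let $K_p$ contain each variable independently with probability $p$. We prove that the principal submatrix $A[K_p]$ satisfies

$$
\mathbb E\,\sigma(A[K_p])\le p^2\sigma(A)+2p^{3/2}(1-p)^{1/2}\sum_{i=1}^n\|a_i\|. \tag{1.3}
$$

When $p$ is a power of $1/2$, iterating [15, Lemma 3.1] gives such an inequality with error term $25p^{3/2}\sqrt n\|A\|_F$. The orders of magnitude of our upper bounds can therefore also be obtained from [15]. An error term involving column norms appears earlier in the cut norm estimates of Rudelson and Vershynin [16], with an unspecified constant multiplying the main term.

Our contribution is the optimal constants and the matching lower bounds.

i) Inequality (1.3) holds, and its constant 2 is optimal (Theorem 3.2.1 and Corollary 4.2.1).

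ii) Every infeasible system has a conflict with at most $(4+O(\sqrt\varepsilon))/(\theta\varepsilon^2)$ variables and $(8+O(\sqrt\varepsilon))/(\theta\varepsilon^4)$ constraints (Theorem 3.3.2).

iii) The constants 4 and 8 are optimal over the class of all patterns (Theorem 4.2.1). For each $n$ and $m$, the bounds are optimal up to absolute factors when $\varepsilon$ is small and $d\varepsilon^2\ge1$ (Theorem 4.3.1).

The examples in iii) contain no smaller conflict at all. Hence, in the worst case, neither the multipliers of (1.2) nor an exhaustive search can improve on uniform sampling to leading order.

We use the following notation. The norm $\|\cdot\|$ is Euclidean, $\langle A,X\rangle=\operatorname{Tr}(AX)$, and $\mathbf e_i$ is the $i$th unit vector. A set of constraints is identified with the graph whose edges are its pairs. For a graph $F$, $A_F$ is its adjacency matrix and $\lambda(F)$ is the largest eigenvalue of $A_F$. For a set $K$ of variables, $\mathcal B(K)$ consists of the constraints with both indices in $K$, and $\nu(K)$ is their least total violation. We call $K$ *feasible* if $\nu(K)=0$. Implied constants in estimates involving $\varepsilon$ are absolute.

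## 1.1 Outline of the paper

Chapter 2 collects the tools. Chapter 3 describes the sampling method and proves the upper bounds. Chapter 4 constructs the examples, and Chapter 5 states what remains open.

# Chapter 2. Preliminaries

## 2.1 Duality and bordered matrices

Since the identity matrix is strictly feasible, semidefinite duality gives

$$
\sigma(A)=\min\Big\{\sum_i y_i:\ \operatorname{Diag}(y)-A\succeq0\Big\}, \tag{2.1}
$$

and the minimum is attained. For the empty matrix we put $\sigma=0$.

We also use the standard Schur complement formula.

**Proposition 2.1.1.** Let $M\succ0$ and $h=a^TM^{-1}a$. The matrix $\begin{bmatrix}\zeta&-a^T\\-a&M\end{bmatrix}$ is positive definite if and only if $\zeta>h$. In that case its inverse is

$$
\begin{bmatrix}0&0\\0&M^{-1}\end{bmatrix}+\frac{vv^T}{\zeta-h},\qquad v=\begin{bmatrix}1\\M^{-1}a\end{bmatrix}.
$$

## 2.2 Random subsets

A slight increase in the sampling rate turns a bound on an expectation into a bound on a probability. The proof is a tensorization argument of the kind used by Maurey [14].

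**Proposition 2.2.1.** Let $g$ be a real function on the subsets of $\{1,\dots,n\}$ with $0\le g(K\cup\{i\})-g(K)\le1$ for all $K$ and $i$. If $p,\eta>0$ and $q=(1+\eta)p\le1$, then

$$
\mathbb E\exp(-\eta g(K_q))\le\exp(-\eta\,\mathbb E g(K_p)).
$$

*Proof.* For $t\in[0,1]$, concavity gives $1-e^{-\eta t}\ge t(1-e^{-\eta})\ge t\eta/(1+\eta)$. Hence

$$
1-q+qe^{-\eta t}\le1-\eta pt\le e^{-\eta pt}.
$$

Let $\mathbb E_i^r$ denote averaging over the membership of $i$ alone, with inclusion probability $r$. The last inequality shows that $\mathbb E_i^q e^{-\eta g}\le\exp(-\eta\,\mathbb E_i^pg)$ pointwise. The increments of $\mathbb E_i^pg$ again lie in $[0,1]$, so we may apply this successively for $i=1,\dots,n$. □

## 2.3 Ramanujan graphs and Grothendieck's inequality

The following two results are needed only in Chapter 4.

**Theorem 2.3.1** (Lubotzky, Phillips and Sarnak [13]). Let $d-1$ be a prime congruent to 1 modulo 4. There is a sequence of connected $d$-regular graphs whose orders and girths tend to infinity, and whose adjacency eigenvalues other than $d$ have absolute value at most $2\sqrt{d-1}$.

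If $\Gamma$ is such a graph on $n$ vertices, separating the constant eigenvector gives

$$
x^TA_\Gamma y\le\frac dn\|x\|_1\|y\|_1+2\sqrt d\,\|x\|\|y\|,\qquad x,y\in\mathbb R^n. \tag{2.2}
$$

**Theorem 2.3.2** (Grothendieck's inequality; see [12]). For a real $N\times N$ matrix $B$ and unit vectors $u_i,v_j$,

$$
\sum_{i,j}B_{ij}\langle u_i,v_j\rangle\le2\max_{x,y\in\{\pm1\}^N}x^TBy .
$$

# Chapter 3. A Sampling Method

## 3.1 Introduction

Restricting an optimal $X$ to $K_p$ shows that $\mathbb E\sigma(A[K_p])\ge p^2\sigma(A)$ when $A$ has zero diagonal. Restricting an optimal $y$ in (2.1) gives only the upper bound $p\sigma(A)$. To close the gap, the retained entries of $y$ must be multiplied by roughly $p$ without losing dual feasibility.

We do this one variable at a time. Whenever a variable is retained, we multiply its Schur complement in the slack matrix by exactly $p$.

## 3.2 The sampling method for the dual problem

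Let $A\in\mathcal S^n$ have zero diagonal, and let $0<p<1$. For a positive definite matrix $M$ indexed by a subset of the variables, $M^{\sharp}\in\mathcal S^n$ denotes its inverse padded with zeros. If the subset is empty, then $M^\sharp=0$.

**Algorithm 1 (Sampling a Dual Solution):**

**Step 0.** Take an optimal $y$ in (2.1) and a vector $\mu$ with positive entries. Put $z:=y+\mu$, $M_0:=\operatorname{Diag}(z)-A$, $K:=\emptyset$ and $t:=1$.

**Step 1.** Let $N_t$ be $M_{t-1}$ with the row and column of variable $t$ deleted. Compute $h_t:=a_t^TN_t^\sharp a_t$.

**Step 2.** With probability $1-p$, put $M_t:=N_t$. Otherwise add $t$ to $K$, and obtain $M_t$ from $M_{t-1}$ by replacing the diagonal entry $z_t$ with

$$
z_t':=pz_t+(1-p)h_t .
$$

The choices at different steps are independent.

**Step 3.** If $t=n$, return $K$ and $(z_i')_{i\in K}$. Otherwise increase $t$ by one and return to Step 1.

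**Proposition 3.2.1.** Every $M_t$ is positive definite or empty, and $\mathbb E M_t^\sharp=M_0^{-1}$.

*Proof.* We have $M_0\succeq\operatorname{Diag}(\mu)\succ0$. Suppose that $M_{t-1}\succ0$, and put $v=\mathbf e_t+N_t^\sharp a_t$. By Proposition 2.1.1, $z_t>h_t$ and

$$
M_{t-1}^\sharp=N_t^\sharp+\frac{vv^T}{z_t-h_t}. \tag{3.1}
$$

If $t$ is discarded, then $M_t=N_t$ is positive definite or empty. If $t$ is retained, then $z_t'-h_t=p(z_t-h_t)>0$. In this case $M_t\succ0$ and

$$
M_t^\sharp=N_t^\sharp+\frac{vv^T}{p(z_t-h_t)}.
$$

Averaging the two cases shows that the conditional expectation of $M_t^\sharp$, given the earlier choices, is (3.1). Both assertions follow by induction. □

**Theorem 3.2.1.** Inequality (1.3) holds for every $A\in\mathcal S^n$ with zero diagonal and every $p\in(0,1)$.

*Proof.* The set $K$ returned by Algorithm 1 is distributed as $K_p$, and $M_n=\operatorname{Diag}(z')-A[K]$. By Proposition 3.2.1 and (2.1),

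$$
\sigma(A[K])\le\sum_{t\in K}z'_t .
$$

Equation (3.1) gives $N_t^\sharp\preceq M_{t-1}^\sharp$. Since $M_0^{-1}\preceq\operatorname{Diag}(\mu)^{-1}$, it follows that

$$
\mathbb Eh_t\le a_t^TM_0^{-1}a_t\le\sum_jA_{tj}^2/\mu_j .
$$

The number $h_t$ depends only on the first $t-1$ choices, so it is independent of the event $t\in K$. Therefore

$$
\mathbb E\sigma(A[K])\le\sum_tp\big(pz_t+(1-p)\mathbb Eh_t\big)
\le p^2\sigma(A)+\sum_j\Big(p^2\mu_j+p(1-p)\frac{\|a_j\|^2}{\mu_j}\Big).
$$

Take $\mu_j=\sqrt{(1-p)/p}\,\|a_j\|$ if $a_j\ne0$, and let $\mu_j\downarrow0$ otherwise. □

## 3.3 Analysis of the sampled constraints

We first pass from linear to separable convex objectives. For $i<j$, let $\phi_{ij}:\mathbb R\to\mathbb R$ be convex, with all subgradients at points of $[-1,1]$ bounded in absolute value by $L_{ij}=L_{ji}$. Let $\Phi(K)$ be the minimum of $\sum_{i<j,\ i,j\in K}\phi_{ij}(X_{ij})$ over the correlation matrices indexed by $K$, and write $\Phi=\Phi(\{1,\dots,n\})$.

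**Theorem 3.3.1.** For $0<p<1$,

$$
p^2\Phi-p^{3/2}(1-p)^{1/2}\sum_i\Big(\sum_{j\ne i}L_{ij}^2\Big)^{1/2}\le\mathbb E\Phi(K_p)\le p^2\Phi .
$$

*Proof.* Let $X^*$ attain $\Phi$. Restricting $X^*$ to $K_p$ gives the upper bound.

By the optimality condition for a finite convex function on a convex set, there are $g_{ij}\in\partial\phi_{ij}(X_{ij}^*)$ such that $X^*$ minimizes $\sum_{i<j}g_{ij}X_{ij}$ over $\mathcal C_n$. Put $A_{ij}=A_{ji}=-g_{ij}/2$ and $A_{ii}=0$. Then $\sigma(A)=\langle A,X^*\rangle$. For every $K$, the subgradient inequalities give

$$
\Phi(K)\ge\sum_{i<j,\ i,j\in K}\phi_{ij}(X^*_{ij})+\langle A[K],X^*[K]\rangle-\sigma(A[K]).
$$

For $K=K_p$, the first two terms have expectations $p^2\Phi$ and $p^2\sigma(A)$. Now apply Theorem 3.2.1, using $2\|a_i\|\le(\sum_{j\ne i}L_{ij}^2)^{1/2}$. □

Apart from the constant contributed by the diagonal, the objective of (1.2) has this form for every $\rho$. We need the case of $V$, where $L_{ij}=1$ on $\mathcal B$ and $L_{ij}=0$ elsewhere. Let $d_i$ be the degree of $i$ in $\mathcal B$. Since $\sum_i\sqrt{d_i}\le n\sqrt d$, we obtain

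$$
\mathbb E\nu(K_p)\ge p^2\varepsilon m-p^{3/2}n\sqrt d . \tag{3.2}
$$

Let $\tau(K)$ be the least number of variables whose removal makes $K$ feasible.

**Lemma 3.3.1.** The function $\tau$ satisfies the hypothesis of Proposition 2.2.1, and

$$
\mathbb E\tau(K_p)\ge\frac{\mathbb E\nu(K_p)}{pn}-1 .
$$

*Proof.* Subsets of feasible sets are feasible. Adding one variable to $K$ therefore increases the size of its largest feasible subset by 0 or 1, and so increases $\tau$ by 1 or 0.

Take a solution on a largest feasible subset of $K$ and extend it to $K$ by an identity block. At most $\tau(K)|K|$ constraints are violated, each by at most 1. Hence

$$
\mathbb E\nu(K_p)\le\mathbb E\big[\tau(K_p)|K_p|\big]=p\sum_i\mathbb E\tau(K_p\cup\{i\})\le pn\big(\mathbb E\tau(K_p)+1\big).\qquad\square
$$

We can now prove the upper bounds.

**Theorem 3.3.2.** Suppose that (1.1) has average violation $\varepsilon>0$.

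i) For $\eta>0$ and $q=\min\{1,\,4(1+\eta)^3/(d\varepsilon^2)\}$,

$$
\mathbb P(K_q\text{ is feasible})\le\exp(\eta-2\eta^2/\varepsilon).
$$

ii) There is a conflict with at most

$$
\frac{4(1+2\sqrt\varepsilon)^4}{\theta\varepsilon^2}\ \text{ variables}\qquad\text{and}\qquad\frac{8(1+2\sqrt\varepsilon)^7}{\theta\varepsilon^4}\ \text{ constraints}.
$$

For $\eta=2\sqrt\varepsilon$, the set $\mathcal B(K_q)$ is such a conflict with probability at least $1/3$.

*Proof.* i) If $q=1$, the probability is zero. Otherwise put $p=q/(1+\eta)$, so that $pd=4(1+\eta)^2/\varepsilon^2$. By (3.2) and Lemma 3.3.1,

$$
\mathbb E\tau(K_p)\ge\frac{\varepsilon pd}{2}-\sqrt{pd}-1=\frac{2\eta(1+\eta)}{\varepsilon}-1\ge\frac{2\eta}{\varepsilon}-1 .
$$

Since $\mathbb P(\tau(K_q)=0)\le\mathbb Ee^{-\eta\tau(K_q)}$, Proposition 2.2.1 gives the assertion.

ii) Let $\eta=2\sqrt\varepsilon$ and $\bar q=4(1+\eta)^3/(d\varepsilon^2)$. The two stated bounds equal $(1+\eta)\bar qn$ and $(1+\eta)\bar q^2m$. If $\bar q\ge1$, the whole system satisfies them.

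Assume that $q=\bar q<1$. Then $qn\ge qd\ge4/\varepsilon^2$. By i), $K_q$ is feasible with probability at most $e^{-6}$. Chebyshev's inequality gives

$$
\mathbb P\big(|K_q|>(1+\varepsilon)qn\big)\le\frac1{\varepsilon^2qn}\le\frac14 .
$$

The number $|\mathcal B(K_q)|$ has mean $q^2m$. Disjoint pairs are retained independently, so its variance is at most

$$
q^2m+q^3\sum_id_i^2\le q^2m+2q^3mn\le3q^3mn .
$$

Consequently,

$$
\mathbb P\big(|\mathcal B(K_q)|>(1+2\varepsilon)q^2m\big)\le\frac{3n}{4\varepsilon^2qm}=\frac{3}{2\varepsilon^2qd}\le\frac38 .
$$

The three failure probabilities sum to less than $2/3$, and $2\varepsilon\le\eta$. □

# Chapter 4. Lower Bounds

## 4.1 Introduction

To show that Theorem 3.3.2 cannot be improved, we need systems with a given average violation in which *every* small set of constraints is satisfiable. Both constructions use patterns whose small subgraphs are much sparser than the whole graph. On such a subgraph, all values up to a certain magnitude can be realized exactly.

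## 4.2 The optimal constants

The first lemma uses the vectors that Banks and Trevisan [2] built from nonbacktracking walks to color graphs of large girth. We choose the transition probabilities from the adjacency matrix and introduce signs, which allows us to meet equality constraints.

**Lemma 4.2.1.** Let $L\ge2$ be an integer and let $\Lambda\ge4$. Suppose that a graph $F$ has no cycle of length at most $2L+1$ and that $\lambda(F)<\Lambda$. Then any values $c_{ij}$ on the edges of $F$ with

$$
|c_{ij}|\le\Big(1-\frac1L\Big)\frac{2}{\sqrt{\Lambda+2}}
$$

are the corresponding entries of a correlation matrix.

*Proof.* Step 1: the walk. Let $\mathbf 1$ be the vector of ones. The vector $\varphi=(\Lambda I-A_F)^{-1}\mathbf 1$ is positive by its Neumann series, and $A_F\varphi=\Lambda\varphi-\mathbf 1$. For adjacent $i,j$, put $w_{ij}=\varphi_j/(\Lambda\varphi_i)$. Then

$$
\sum_jw_{ij}<1,\qquad w_{ij}w_{ji}=\Lambda^{-2}.
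$$

Attach to each vertex $i$ a path of $L$ new vertices. For its first vertex $i'$, put $w_{ii'}=1-\sum_jw_{ij}$.

From a vertex $i$ of $F$, run the following walk for $L$ steps. It first moves to a neighbor $j$ with probability $w_{ij}$. Having moved from $h$ to a vertex $j$ of $F$, it moves to a neighbor $k\ne h$ with probability $w_{jk}/(1-w_{jh})$. On an attached path it always moves outward.

By the girth assumption, a vertex $x$ at distance between 1 and $L$ from $i$ is the end of exactly one nonbacktracking walk from $i$ of length at most $L$. Call this path $P_i(x)$, and let $\pi_i(x)$ be the probability that the walk visits $x$.

Step 2: the vectors. Give the edges of $F$ arbitrary signs $\xi_{ij}$, and give the new edges the sign $+1$. Define

$$
v_i(x)=\sqrt{\pi_i(x)/L}\prod_{f\in P_i(x)}\xi_f
$$

if $x$ is at distance between 1 and $L$ from $i$, and $v_i(x)=0$ otherwise. At each of the $L$ distances the probabilities sum to one, so $\|v_i\|=1$.

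Let $ij$ be an edge of $F$, and suppose that $v_i(x)v_j(x)\ne0$. One of $P_i(x)$ and $P_j(x)$ consists of the edge $ij$ followed by the other, since otherwise there would be a cycle of length at most $2L+1$. In particular, $v_i(x)v_j(x)$ has sign $\xi_{ij}$.

If $P_i(x)$ is the longer path, then

$$
\pi_i(x)=\frac{w_{ij}}{1-w_{ji}}\,\pi_j(x).
$$

At each distance $1,\dots,L-1$ from $j$, the numbers $\pi_j(x)$ for these vertices sum to $1-w_{ji}$. Adding the symmetric case gives

$$
\langle v_i,v_j\rangle=\xi_{ij}\Big(1-\frac1L\Big)b_{ij},\qquad b_{ij}:=\sqrt{w_{ij}(1-w_{ji})}+\sqrt{w_{ji}(1-w_{ij})}. \tag{4.1}
$$

Step 3: the estimate. Write $w_{ij}=\sin^2\alpha$ and $w_{ji}=\sin^2\beta$ with $\alpha,\beta\in(0,\pi/2)$. Then $b_{ij}=\sin(\alpha+\beta)$ and

$$
\cos(\alpha+\beta)=\cos(\alpha-\beta)-\frac2\Lambda\in\Big[-\frac2\Lambda,\,1-\frac2\Lambda\Big].
$$

As $\Lambda\ge4$, we have $|\cos(\alpha+\beta)|\le1-2/\Lambda$. Hence

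$$
b_{ij}\ge\frac{2\sqrt{\Lambda-1}}{\Lambda}\ge\frac2{\sqrt{\Lambda+2}} .
$$

The numbers $b_{ij}$ do not depend on the signs. By (4.1), every vertex of the box $\{c:|c_{ij}|\le(1-1/L)b_{ij}\}$ is realized by a correlation matrix. By convexity, so is the whole box. □

We next show that a large eigenvalue requires many vertices and many edges.

**Lemma 4.2.2.** Let $\Gamma$ be a graph from Theorem 2.3.1 with $n$ vertices and $m=nd/2$ edges. Every subgraph $F$ with $k$ vertices and $s$ edges satisfies

$$
\lambda(F)\le d\min\Big\{\frac kn,\sqrt{\frac sm}\Big\}+7d^{5/6}.
$$

*Proof.* Let $x\ge0$ be a unit eigenvector for $\lambda(F)$, extended by zeros. Since $\|x\|_1^2\le k$, inequality (2.2) gives

$$
\lambda(F)\le x^TA_\Gamma x\le dk/n+2\sqrt d .
$$

For the other bound, write $x=y+z$, where $y$ keeps the coordinates with $x_i^2>d^{1/3}/n$. There are at most $nd^{-1/3}$ of them, so $\|y\|_1\le\sqrt n\,d^{-1/6}$. By nonnegativity and (2.2),

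$$
\lambda(F)\le z^TA_Fz+2y^TA_\Gamma x\le z^TA_Fz+2d^{5/6}+4\sqrt d .
$$

The vector $u=z\circ z$ satisfies $\|u\|_1\le1$ and $\|u\|^2\le d^{1/3}/n$. The Cauchy–Schwarz inequality and (2.2) now give

$$
z^TA_Fz\le\sqrt{2s\,u^TA_\Gamma u}\le\sqrt{\frac{2sd}{n}\big(1+2d^{-1/6}\big)}\le d\sqrt{\frac sm}+d^{5/6},
$$

where the last step uses $s\le m$. Combining the last two displays proves the lemma. □

**Theorem 4.2.1.** For every sufficiently small $\varepsilon>0$, there are systems of equality constraints with average violation exactly $\varepsilon$ in which every conflict has at least

$$
\frac{4-O(\varepsilon^{1/8})}{\theta\varepsilon^2}\ \text{ variables}\qquad\text{and}\qquad\frac{8-O(\varepsilon^{1/8})}{\theta\varepsilon^4}\ \text{ constraints}.
$$

Their patterns are regular, of a degree depending only on $\varepsilon$, and $n$ can be arbitrarily large.

*Proof.* By the prime number theorem for arithmetic progressions, we can choose $d$ with $\varepsilon^{-9/4}\le d\le2\varepsilon^{-9/4}$ such that $d-1$ is a prime congruent to 1 modulo 4. Put $L=\lceil1/\varepsilon\rceil$, and take a graph $\Gamma$ from Theorem 2.3.1 with girth greater than $2L+1$. Prescribe

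$$
X_{ij}=-\delta\quad\text{on every edge of }\Gamma .
$$

The identity matrix gives $\nu\le\delta m$. On the other hand, $A_\Gamma\succeq-2\sqrt d\,I$, so every $X\in\mathcal C_n$ satisfies

$$
V(X)\ge\delta m+\tfrac12\langle A_\Gamma,X\rangle\ge\delta m-n\sqrt d=\big(\delta-2/\sqrt d\big)m .
$$

Since $\nu$ is continuous in $\delta$, there is a $\delta\in[\varepsilon,\varepsilon+2/\sqrt d]$ for which $\nu=\varepsilon m$. Fix this value, and note that $\delta\le\varepsilon(1+2\varepsilon^{1/8})$. Define

$$
\Lambda:=\frac{4(1-1/L)^2}{\delta^2}-2\ge\frac{4-O(\varepsilon^{1/8})}{\varepsilon^2}.
$$

For small $\varepsilon$ we have $\Lambda\ge4$. By Lemma 4.2.1, every conflict $F$ has $\lambda(F)\ge\Lambda$. If $F$ has $k$ variables and $s$ constraints, Lemma 4.2.2 and $d^{5/6}=O(\varepsilon^{-15/8})$ give

$$
\min\Big\{\frac kn,\sqrt{\frac sm}\Big\}\ge\frac{\Lambda-7d^{5/6}}{d}\ge\frac{4-O(\varepsilon^{1/8})}{d\varepsilon^2}.
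$$

Substituting $m=nd/2$ and $\theta=d/n$ gives both bounds. □

The same proof applies when the equalities are replaced by the upper bounds $X_{ij}\le-\delta$.

**Corollary 4.2.1.** The constant 2 in (1.3) cannot be replaced by a smaller absolute constant.

*Proof.* Suppose that (1.3) holds with a constant $c\ge0$ in place of 2. The derivation of (3.2) then gives

$$
\mathbb E\nu(K_p)\ge p^2\varepsilon m-\tfrac c2\,p^{3/2}n\sqrt d .
$$

Fix $\gamma\in(0,4)$. Use the systems of Theorem 4.2.1, with $\varepsilon$ so small that every conflict has at least $(4-\gamma/2)n/(d\varepsilon^2)$ variables and $p:=(4-\gamma)/(d\varepsilon^2)<1$.

Let $n\to\infty$ with $d$ and $\varepsilon$ fixed. By the law of large numbers, $K_p$ is feasible with probability tending to one. Since $\nu(K_p)\le m$, this gives $\mathbb E\nu(K_p)=o(n)$. Therefore $c\ge\varepsilon\sqrt{pd}=\sqrt{4-\gamma}$. Let $\gamma\downarrow0$. □

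## 4.3 Examples at every density

The preceding examples are sparse, whereas the experiments in [8] constrain a fixed fraction of the entries. The next theorem covers that regime as well.

**Theorem 4.3.1.** There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $n,m$ be positive integers with $m\le n(n-1)/2$ and $d\varepsilon^2\ge1$. Then some system with $n$ variables, $m$ constraints and average violation exactly $\varepsilon$ has at least $c/(\theta\varepsilon^2)$ variables and $c/(\theta\varepsilon^4)$ constraints in every conflict.

*Proof.* Put $\kappa=1/5000$, $N=\lceil1/(4\theta\varepsilon^2)\rceil$ and $\Delta=\theta N$. For $\varepsilon_0\le1/2$,

$$
\frac1{4\varepsilon^2}\le\Delta\le\frac1{2\varepsilon^2},\qquad 2N\le\frac{n}{d\varepsilon^2}\le n .
$$

By decreasing $\varepsilon_0$, we may assume that $\Delta$, and hence $N$, exceeds any required absolute constant.

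Step 1: a signed graph. Form a bipartite graph with $N$ vertices on each side by including each possible edge independently with probability $\theta$. Give its edges independent uniform signs. Let $B$ be its signed $N\times N$ biadjacency matrix and $m_0$ its number of edges. With positive probability, the following hold together.

(a) $\Delta N/2\le m_0\le2\Delta N$.

(b) $x^TBy\le3N\sqrt\Delta$ for all $x,y\in\{\pm1\}^N$.

(c) Every set of $t\le\kappa N$ vertices spans at most $\kappa\Delta t$ edges.

Indeed, (a) fails with probability at most $4/(\Delta N)$ by Chebyshev's inequality. Given a graph satisfying (a), Hoeffding's inequality shows that (b) fails with probability at most $4^Ne^{-9N/4}$.

For (c), the number $Z$ of edges on a given set of $t$ vertices is binomial with mean at most $\theta t^2/4$. Apply the bound $\mathbb P(Z\ge a)\le(e\,\mathbb EZ/a)^a$ with $a=\kappa\Delta t$. For $\kappa\Delta\ge1$, the probability that (c) fails is at most

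$$
\sum_{1\le t\le\kappa N}\Big[\frac{2eN}{t}\Big(\frac{et}{4\kappa N}\Big)^{\kappa\Delta}\Big]^t\le\sum_{t\ge1}\Big[\frac{2e}{\kappa}\Big(\frac e4\Big)^{\kappa\Delta}\Big]^t .
$$

All three estimates tend to zero as $\Delta\to\infty$.

Fix a signed graph satisfying (a)–(c), and prescribe $X_{ij}=c_{ij}:=\delta B_{ij}$ on its edges, where $0\le\delta\le\delta_0:=24/\sqrt\Delta\le1$. We call this the base system. For $\delta=\delta_0$, Theorem 2.3.2 shows that every correlation matrix has total violation at least

$$
\delta_0m_0-\sum_{i,j}B_{ij}X_{ij}\ge12N\sqrt\Delta-6N\sqrt\Delta=6N\sqrt\Delta . \tag{4.2}
$$

Step 2: small subsystems. Let $F$ be a subgraph with at most $\kappa N$ vertices or at most $\kappa^2\Delta N$ edges. Each subgraph of $F$ on $t$ vertices has at most $\kappa\Delta t$ edges. This follows from (c) if $t\le\kappa N$, and from the bound on the number of edges otherwise.

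We can therefore repeatedly remove a vertex of degree at most $2\kappa\Delta$, orienting its remaining edges away from it. Define

$$
v_i=\frac1{\sqrt2}\Big(\mathbf e_i+2\sum_{i\to j}c_{ij}\mathbf e_j\Big),
$$

where $c_{ji}=c_{ij}$. Then $\|v_i\|^2\le(1+8\kappa\Delta\delta_0^2)/2\le1$. Adjacent vertices of a bipartite graph have no common neighbor, so $\langle v_i,v_j\rangle=c_{ij}$ on every edge of $F$. Raising the diagonal of the Gram matrix to one shows that $F$ is not a conflict.

Step 3: adjusting the size. Replace each variable by $b=\lfloor n/(2N)\rfloor\ge n/(4N)$ copies, and impose each constraint on all $b^2$ corresponding pairs. This uses at most $n$ variables and $b^2m_0\le\theta n^2/2=m$ constraints. Add new variables, and bounds $X_{ij}\ge-1$ on unused pairs, until the totals are $n$ and $m$.

A solution of a subsystem of the base system lifts to the copies by repeating its Gram vectors. Thus a conflict in the enlarged system projects to a conflict in the base system. By Step 2, it has more than $\kappa N\ge\kappa/(4\theta\varepsilon^2)$ variables and more than $\kappa^2\Delta N\ge\kappa^2/(16\theta\varepsilon^4)$ constraints.

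Finally, choose one copy of each base variable independently and uniformly. Each copied constraint is selected with probability $b^{-2}$. Averaging (4.2) over this choice shows that, for $\delta=\delta_0$,

$$
\nu\ge6b^2N\sqrt\Delta\ge\frac{3m}{4\sqrt\Delta}\ge\varepsilon m .
$$

For $\delta=0$ we have $\nu=0$. By continuity, some $\delta\le\delta_0$ gives $\nu=\varepsilon m$. The theorem follows with $c=\kappa^2/16$. □

The redundant bounds in Step 3 serve only to reach the exact value of $m$. At least $m/16$ of the constraints are equalities, so omitting those bounds changes $\theta$ and $\varepsilon$ by factors of at most 16.

# Chapter 5. Conclusions

The limiting violation in the penalty method of [8] controls how closely infeasibility can be localized. As $\varepsilon\to0$, a conflict with $(4+o(1))/(\theta\varepsilon^2)$ variables and $(8+o(1))/(\theta\varepsilon^4)$ constraints can always be found by sampling. Over the class of all patterns, neither constant can be improved.

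At a fixed positive density, our bounds match only up to absolute factors, and we have not determined the best constants there. It also remains open whether the multipliers of the penalized problem can be used to find a conflict whose size is close to the minimum for each individual system.
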